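# The cost of profiling in sequential variable selection for the high-dimensional spatial auto-regressive model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The profiled variable selection (PVS) procedure of Xu and Liu adds covariates to a spatial auto-regressive model one at a time and re-estimates the spatial parameter after each step. We ask how much this re-estimation delays the search. We assume Gaussian errors, bounded spatial operators, and either a weight matrix $W$ with real spectrum or a nonnegative spatial parameter. The answer is governed by a variance inflation factor $\Gamma$ of the spatial lag. Under sparse eigenvalue, sparsity and signal strength conditions, but with no irrepresentable condition, PVS collects all $p_0$ relevant covariates in $O(p_0\Gamma)$ steps. For $p_0\ge3$, an orthogonal design attains this order on every such network with $\|W\|_F$ large enough. Since $\Gamma$ can grow with the signal-to-noise ratio, reducing the noise can make the search fail. For fixed $p_0\ge 3$ and coefficients of comparable size, PVS retains all relevant covariates when $\log p\ll n\beta_j^2/\sigma^2\ll\|W\|_F^4/\log p$, and the upper edge of this window is sharp in the worst case for paths of length $o(\|W\|_F^2/\log p)$. An additional matching pursuit step on the spatial lag reduces the number of steps to $O(p_0)$ and removes the upper edge.

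**Keywords:** spatial auto-regressive model; sequential method; partial profile score; sure screening; variance inflation factor

**Mathematics Subject Classification:** 62H11, 62J05

## 1. Introduction

In the spatial auto-regressive (SAR) model, the response of a unit depends on its own covariates and on a weighted average of the responses of its neighbors:

$$
y=\rho Wy+X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I). \tag{1.1}
$$

Here $X$ is an $n\times p$ design, and $W$ is a known nonnegative matrix with zero diagonal and unit row sums. We consider $p\ge n$ and suppose that only $p_0$ coefficients are nonzero.

Likelihood theory for fixed $p$ is due to Lee [1], and penalized selection has been studied for fixed or slowly growing $p$ [2, 3]. For $p>n$, Huang et al. [4] developed a marginal screening method. Geniaux [5] analyzed boosting over a fixed dictionary, conditionally on the selection path. The closest work is that of Xu and Liu [6], who proposed the profiled variable selection (PVS) procedure. It fits the current model by maximum likelihood, adds the covariate with the largest partial profile score, and stops by the extended Bayesian information criterion (EBIC) [7]. Their consistency theorem assumes an irrepresentable-type condition, designed to ensure that no irrelevant covariate enters before the relevant ones. It does not describe paths that make mistakes.

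In the linear model such mistakes do little harm. Forward regression and orthogonal matching pursuit eventually collect all relevant covariates [8, 9], and a similar result holds for autoregressive time series [10]. Under sparse eigenvalue and beta-min conditions, matching pursuit needs only $O(p_0)$ steps, however large the coefficients are [11]. These results would apply to (1.1) if $\rho$ were known. But PVS estimates $\rho$ from models that omit relevant covariates, and a wrong value of $\rho$ can imitate the omitted terms. This suggests a question that, to our knowledge, has not been considered: *how many extra steps does it cost to profile out $\rho$?*

We answer it in terms of a variance inflation factor $\Gamma$, which measures how well a few covariates can reproduce the spatial lag $Wy$. In the setting of Sections 2 and 3, the contributions are as follows.

1. Under sparse eigenvalue, sparsity and signal strength conditions, PVS collects all relevant covariates in $O(p_0\Gamma)$ steps, and the EBIC does not stop it earlier. One pruning pass then gives selection consistency without an irrepresentable condition.
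2. For $p_0\ge3$ and every admissible $W$ with $\|W\|_F$ large enough, the order $p_0\Gamma$ is attained by an orthogonal design. On that design $p_0$ steps would suffice if $\rho$ were known.
3. In the worst case PVS needs a *beta-max* condition as well as a beta-min condition. We find its sharp order for fixed $p_0\ge3$ and comparable coefficients.
4. Under a weaker signal condition than in the first result, a modified procedure needs only $O(p_0)$ steps, whatever the value of $\Gamma$.

The first three results also hold for forward selection by full likelihood, so the delay is not caused by the use of scores.

Several ideas have precedents. Our convex formulation uses a reparametrization like Olsen's for the Tobit model [12], and it is related to the single-peakedness of the SAR profile likelihood established by Hillier and Martellosio [13]. The one-step greedy inequality is of the type in [14], and counting steps scale by scale is in the spirit of [11]. Tests for a mean shift in time series are known to lose power against large shifts when the dynamics are estimated [15]. Selecting covariates that predict $Wy$ resembles double selection [16].

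Section 2 describes the procedures, Section 3 states the results, and Section 4 gives examples. The proofs are in Appendices A and B.

## 2. The PVS procedure and its geometry

The true parameter is $(\rho_0,\sigma_0^2,\beta_0)$. The support of $\beta_0$ is $s_0$, with $p_0=|s_0|\ge1$ and $\beta_{\min}=\min_{j\in s_0}|\beta_{0j}|$. The columns of $X$ satisfy $\|x_j\|^2=n$, and $f_j=x_j/\sqrt n$. For a model $s\subseteq\{1,\dots,p\}$, let $P_s$ be the projection onto the span of $X_s$, and let $M_s=I-P_s$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. A convex form of the partial profile score

Put $A(\rho)=I-\rho W$. The likelihood is maximized over $\rho\in\Lambda$, in either of two settings.

- **(R1)** $W$ has real eigenvalues and $\Lambda=\{\rho\in[-1,1]:\det A(\rho)\ne0\}$.
- **(R2)** $W$ may have complex eigenvalues and $\Lambda=[0,1)$.

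Setting (R1) includes every row-standardized symmetric matrix. Its range is that of [6], with $-1$ added when needed for the maximum to be attained. Setting (R2) covers directed networks.

Let $\ell(s)$ be the maximized log-likelihood of model $s$, with maximizers $\hat\rho_s$ and $\hat\sigma_s^2$. The partial profile score of [6] is

$$
\psi(j\mid s)=\hat\sigma_s^{-2}\,x_j^\top M_sA(\hat\rho_s)y .
$$

Define

$$
\varphi(\rho)=\{\det A(\rho)\}^{1/n},\qquad
u_s=\frac{\varphi(\rho_0)}{\varphi(\hat\rho_s)}A(\hat\rho_s)y,\qquad r_s=M_su_s .
$$

Profiling out $\beta$ and $\sigma^2$ gives $-2\ell(s)=n\log Q(s)+\text{const}$, where

$$
Q(s)=\|r_s\|^2=\min_{\rho\in\Lambda}\frac{\varphi(\rho_0)^2}{\varphi(\rho)^2}\|M_sA(\rho)y\|^2 . \tag{2.1}
$$

Ranking covariates by $|\psi(j\mid s)|$ is the same as ranking them by $|f_j^\top r_s|$. The next lemma comes from viewing (2.1) as least squares over a planar convex set. It allows us to follow the path even when $\hat\rho_s$ is far from $\rho_0$.

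**Lemma 1.** *The function $\varphi$ is concave on $\Lambda$, and $\varphi\le1$. If $\rho_0\in\Lambda$ and $\hat\rho_s$ exists, then $r_s^\top(X\beta_0+\varepsilon)\ge\|r_s\|^2$.*

### 2.2. The procedures

The *PVS path* $s^{(0)}=\emptyset\subset s^{(1)}\subset\cdots$ adds to the current model $s$ a maximizer of $|\psi(j\mid s)|$. The path of *forward regression selection* (FRS), the benchmark in [6], adds a maximizer of $\ell(s\cup\{j\})$. For either path, the covering time is

$$
T=\min\{k:s_0\subseteq s^{(k)}\}.
$$

As in [6], let

$$
\mathrm{EBIC}(s)=-2\ell(s)+|s|\log n+2\gamma\log\binom p{|s|},\qquad \gamma=1-\frac{\log n}{2\log p}.
$$

The output $\hat s$ is obtained by following the path while the EBIC decreases, for at most $m$ steps. Given a threshold $\lambda_n$, the *pruned output* is

$$
\tilde s=\{j\in\hat s:\ 2\ell(\hat s)-2\ell(\hat s\setminus\{j\})>\lambda_n\}. \tag{2.2}
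$$

This is a trimming step of the kind used in [9].

We also introduce the *lag-assisted PVS procedure*:

1. Start with $s=\emptyset$.
2. Find $j_1\notin s$ maximizing $|\psi(j\mid s)|$ and $j_2\notin s$ maximizing $|x_j^\top M_sWy|$. Replace $s$ by $s\cup\{j_1,j_2\}$.
3. After $\lfloor m/2\rfloor$ rounds of step 2, output $\hat s=s$.

The vector $M_sWy$ is already needed to compute $\hat\rho_s$, so finding $j_2$ costs one more multiplication by $X^\top$.

## 3. Covering time and selection consistency

All quantities may depend on $n$. Let $m\ge p_0$ and $\mathcal S=\{S\supseteq s_0:|S|\le2m\}$, and put

$$
F=\|W\|_F^2,\qquad \eta=\frac{\mathrm E(Wy)}{\sigma_0},\qquad
J=F+\min_{S\in\mathcal S}\|M_S\eta\|^2,\qquad \Gamma=\frac{F+\|\eta\|^2}{J}.
$$

Thus $\Gamma$ compares the size of the spatial lag with what remains of it after the best sparse regression. Note that $F\le n$.

Let $K\ge2$ be a constant. We use the following assumptions.

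- **(C1)** $\rho_0\in\Lambda$, $\|W\|\le K$ and $\|A(\rho_0)^{-1}\|\le K$.
- **(C2)** $\lambda_{\min}(X_S^\top X_S)\ge n/K$ for all $S\in\mathcal S$.
- **(C3)** $m\log p=o(\min\{n,J\})$.
- **(C4)** $\Gamma m\log p=o(n\beta_{\min}^2/\sigma_0^2)$.

Since $J\ge F$, (C3) holds whenever $m\log p=o(F)$. Under (C1), for every $m$,

$$
1\le\Gamma\le1+K^4\,\frac{\|X\beta_0\|^2}{\sigma_0^2F}. \tag{3.1}
$$

**Theorem 1.** *There is a constant $C_1=C_1(K)$ such that, under (C1)–(C4) and $m\ge C_1p_0\Gamma$, both PVS and FRS satisfy*

$$
\mathrm P\big(T\le C_1p_0\Gamma\ \text{ and }\ s_0\subseteq\hat s\big)\to1 .
$$

*If in addition*

$$
m\log p\ll\lambda_n\ll\min\{n,\ n\beta_{\min}^2/(\sigma_0^2\Gamma)\}, \tag{3.2}
$$

*then $\mathrm P(\tilde s=s_0)\to1$.*

The range (3.2) is nonempty by (C3) and (C4). Unlike the theorem in [6], Theorem 1 needs a pruning pass for exact selection. In return, it makes no assumption on the scores of irrelevant covariates. When $F\asymp n$ and $\Gamma$ is bounded, it also allows $p_0\log p=o(n)$, where [6] requires $p_0\log p=O(n^\kappa)$ with $\kappa<1/4$.

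The next theorem shows that the factor $\Gamma$ is necessary.

**Theorem 2.** *Let $W$ and $\rho_0$ satisfy (C1). Suppose that $3\le p_0\le m$, $m\log n=o(F)$ and $\Gamma^*\to\infty$. Then there are a design with $p=n$ and $X^\top X=nI$, and a vector $\beta_0$ with $p_0$ nonzero entries, such that*

$$
\Gamma\asymp\frac{\|X\beta_0\|^2}{\sigma_0^2F}\asymp\Gamma^*,\qquad \frac{n\beta_{\min}^2}{\sigma_0^2}\asymp\frac{F\,\Gamma}{p_0},
$$

*and both PVS and FRS satisfy*

$$
\mathrm P\big(T\ge\min\{c\,p_0\Gamma,\ m\}\big)\to1 .
$$

*The constant $c>0$ and the implied constants depend only on $K$.*

Suppose that $p_0^2\Gamma^*\log n=o(F)$, and take $m$ to be a large multiple of $p_0\Gamma^*$. The design of Theorem 2 then meets every assumption of Theorem 1, so that, with probability tending to one,

$$
T\asymp p_0\Gamma\asymp p_0\,\frac{\|X\beta_0\|^2}{\sigma_0^2\|W\|_F^2}.
$$

If $\rho_0$ were known, the same design would give $T=p_0$ with probability tending to one, because it is orthogonal and $n\beta_{\min}^2/\sigma_0^2\gg\log n$.

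The mechanism is as follows. After the first step, the unexplained part of $Wy$ is almost parallel to the omitted signal. The likelihood cancels that signal by moving $\hat\rho_s$ away from $\rho_0$, which shrinks the scores of the omitted covariates by a factor of at least order $\Gamma$, up to noise. When the signal is strong enough, their likelihood gains fall below the EBIC penalty.

**Theorem 3.** *Assume (C1) and $\log p=o(F)$, and let $p_0\ge3$ be fixed. The following statements hold for both PVS and FRS.*

*(i) Suppose that $n\beta_{0j}^2/\sigma_0^2\asymp B$ for all $j\in s_0$, where*

$$
\log p\ \ll\ B\ \ll\ \frac{\|W\|_F^4}{\log p}. \tag{3.3}
$$

*Then there is $m=o(F/\log p)$ such that $\mathrm P(s_0\subseteq\hat s)\to1$ for every design satisfying (C2).*

*(ii) There are a design $X$ and a vector $\beta^*$ with $p_0$ nonzero entries, all of order one, with the following properties. Each relevant column is orthogonal to all other columns, and (C2) holds for every $m=o(F/\log p)$. If $\beta_0=\sigma_0\sqrt{B/n}\,\beta^*$ and $B\gg\|W\|_F^4/\log p$, then for every such $m$,*

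$$
\mathrm P\big(|\hat s\cap s_0|\le1\big)\to1 .
$$

The design in (ii) does not depend on $B$. With $W$, $X$ and $\beta_0$ unchanged, PVS therefore succeeds at a moderate noise level and fails at a smaller one. The last theorem shows that this failure belongs to the search and can be repaired.

**Theorem 4.** *There is an integer $C_2=C_2(K)$ with the following property. Assume (C1)–(C3), $m\ge2C_2p_0$ and $m\log p=o(n\beta_{\min}^2/\sigma_0^2)$. Then, with probability tending to one, the lag-assisted procedure contains $s_0$ after at most $C_2p_0$ rounds. If (3.2) also holds, its pruned output satisfies $\mathrm P(\tilde s=s_0)\to1$.*

In the setting of Theorem 3 we may take $m$ bounded. By (3.1), $\Gamma\log p=O(\log p+B\log p/F)$. Hence the lag-assisted procedure with suitable pruning is selection consistent for every $B\gg\log p$, including on the design of Theorem 3(ii).

## 4. Examples

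We specialize the results to the designs and weight matrices simulated in [6]. For covariates drawn independently across units, profiling costs only a constant factor.

**Corollary 1.** *Assume (C1). Let the rows of $X$ be independent $N_p(0,\Sigma)$ vectors, independent of $\varepsilon$, where $\Sigma$ has unit diagonal and $\lambda_{\min}(\Sigma)\ge2/K$. Rescale the columns to length $\sqrt n$ before selection. Suppose that $p_0\log p=o(\min\{F,n\beta_{\min}^2/\sigma_0^2\})$, and take $m=\lceil3C_1p_0\rceil$. Then $\mathrm P(\Gamma\le3)\to1$, and the conclusions of Theorem 1 hold.*

Simulations with such covariates should therefore not be expected to reveal the delay.

**Rook weights.** Here $F\asymp n$, and (C1) holds if $|\rho_0|$ stays away from one. The window (3.3) becomes

$$
\sqrt{\frac{\log p}{n}}\ \ll\ \frac{|\beta_{0j}|}{\sigma_0}\ \ll\ \sqrt{\frac{n}{\log p}} .
$$

**Case weights.** With $n_g$ groups of size $k\ge2$, we have $F=n/(k-1)\asymp n_g$. The upper edge becomes $|\beta_{0j}|/\sigma_0\ll n_g/\sqrt{n\log p}$. If $\log p\ll n_g\ll\sqrt{n\log p}$, the failure in Theorem 3(ii) already occurs with coefficients and noise of order one.

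For these weights, large values of $\Gamma$ arise in a standard specification. Since $W^2$ is a linear combination of $I$ and $W$, the vector $\eta$ lies in the span of $X_{s_0}$ and $WX_{s_0}$. If the candidates include these contextual effects, then $J=F$ and $\Gamma=1+\|\eta\|^2/F$. This is the collinearity behind Manski's reflection problem [17].

## 5. Conclusions

Under our assumptions, profiling out the spatial parameter multiplies the worst-case length of a greedy search by the variance inflation factor of the spatial lag. This factor is bounded for independent Gaussian covariates. It can be proportional to the signal-to-noise ratio when the covariates are related to the network. A second greedy step on $Wy$ removes it from the covering time.

The lower bounds are worst-case statements, and we do not claim that every design with large $\Gamma$ is slow. We have not determined whether (C4) is sharp for growing $p_0$. The constants are not optimized, and we report no finite-sample experiments.

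## A. Proofs of the upper bounds

Throughout the appendices, $c$ and $C$ are positive constants depending only on $K$, and $n$ is sufficiently large. By scale invariance we take $\sigma_0=1$. Put

$$
\mu=X\beta_0,\quad \nu=m\log p,\quad G=WA(\rho_0)^{-1},\quad g=\operatorname{tr}(G)/n,\quad H=G-gI .
$$

Write $z=Wy=G(\mu+\varepsilon)=w+g\varepsilon$, where $w=\eta+H\varepsilon$, and let $J_S=F+\|M_S\eta\|^2$.

Since $G=W+\rho_0WG$ and $\operatorname{tr}W=0$, we have $ng=\rho_0\operatorname{tr}(WH)$. As $F\le n$, it follows that $ng^2\le\|H\|_F^2$, and so $|g|\le\|H\|$. Also, $G\mathbf 1=\mathbf 1/(1-\rho_0)$ gives $\|G\|\ge1/2$. Together with (C1), these facts yield

$$
ng^2\le\|H\|_F^2\le\|G\|_F^2\le2\|H\|_F^2,\qquad \|H\|_F^2\asymp F,\qquad \|H\|\asymp1 . \tag{A.1}
$$

When a model grows from size $k$ to size $k+1\le n/2$, the EBIC penalty increases by $\pi_k=\log n+2\gamma\log\{(p-k)/(k+1)\}$. Since $2\gamma\ge1$ and $p/n\le(p-k)/(k+1)\le p$,

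$$
\log p\le\pi_k\le2\log p . \tag{A.2}
$$

*Proof of Lemma 1.* With $G_\rho=WA(\rho)^{-1}$, differentiation gives

$$
\varphi'=-\varphi\,\frac{\operatorname{tr}G_\rho}{n},\qquad
\varphi''=\varphi\left\{\Big(\frac{\operatorname{tr}G_\rho}{n}\Big)^2-\frac{\operatorname{tr}G_\rho^2}{n}\right\}.
$$

Under (R1), the Cauchy–Schwarz inequality for the real eigenvalues of $G_\rho$ gives $\varphi''\le0$. Under (R2), $G_\rho$ has nonnegative entries, so $\operatorname{tr}G_\rho^2\ge\sum_i(G_\rho)_{ii}^2\ge(\operatorname{tr}G_\rho)^2/n$, with the same conclusion. Since $\varphi(0)=1$ and $\varphi'(0)=0$, we get $\varphi\le1$.

The perspective of a concave function is concave. Hence the set

$$
\{(a,a\rho):a>0,\ \rho\in\Lambda,\ a\varphi(\rho)\ge\varphi(\rho_0)\}
$$

is convex, and so is its image under $(a_1,a_2)\mapsto M_s(a_1y-a_2Wy)$. By (2.1), $r_s$ is the point of smallest norm in this image. The image also contains $M_sA(\rho_0)y=M_s(\mu+\varepsilon)$. Therefore $r_s^\top\{M_s(\mu+\varepsilon)-r_s\}\ge0$. □

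**Lemma 2.** *Under (C1) and (C3), with probability tending to one, for all $S\in\mathcal S$ and $a_1,a_2\in\mathbb R$,*

$$
\|P_S\varepsilon\|^2+\|P_SH\varepsilon\|^2\le C\nu,\qquad n/2\le\|M_S\varepsilon\|^2\le\|\varepsilon\|^2\le2n, \tag{A.3}
$$

$$
|\varepsilon^\top M_Sw|\le C\sqrt{\nu J_S},\qquad \|M_S(a_1\varepsilon+a_2w)\|^2\ge c(a_1^2n+a_2^2J_S), \tag{A.4}
$$

$$
\|z\|^2\le C\,\Gamma\,\|M_Sz\|^2 . \tag{A.5}
$$

*Proof.* For a fixed vector $v$ and matrix $U$, the Gaussian tail bound and the Hanson–Wright inequality [18] state that each of

$$
|v^\top\varepsilon|\le\|v\|\sqrt{2x},\qquad |\varepsilon^\top U\varepsilon-\operatorname{tr}U|\le C(\|U\|_F\sqrt x+\|U\|x)
$$

fails with probability at most $2e^{-x}$. Take $x=4\nu$ and use a union bound over the at most $p^{3m}$ sets in $\mathcal S$. This gives (A.3). It also gives the first part of (A.4), because $|\operatorname{tr}(M_SH)|=|\operatorname{tr}(P_SH)|\le Cm$ and $\nu=o(J_S)$. Similarly,

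$$
\|M_Sw\|^2\ge\|M_S\eta\|^2+\|H\|_F^2-Cm-C\sqrt{\nu J_S}\ge cJ_S .
$$

The cosine of the angle between $M_S\varepsilon$ and $M_Sw$ is thus $O(\sqrt{\nu/n})=o(1)$, which proves the second part of (A.4). In particular, $\|M_Sz\|^2\ge cJ$. Finally, $\|z\|^2\le2\|\eta\|^2+C(F+\nu)\le C(F+\|\eta\|^2)$, and (A.5) follows. □

We work on this event from now on. For $|s|\le m$, (A.4) with $S=s\cup s_0$ shows that $M_sy$ and $M_sWy$ are linearly independent, so the minimum in (2.1) is attained. Define

$$
\Delta_s=Q(s)-\|\varepsilon\|^2,\qquad D_s=\|M_s\mu\|,\qquad E_s=\min_{\vartheta\in\mathbb R}\|M_s(\mu-\vartheta z)\|,\qquad L_s=\sqrt n\sum_{j\in s_0\setminus s}|\beta_{0j}| .
$$

Suppressing the dependence on $s$, write

$$
a=\frac{\varphi(\rho_0)}{\varphi(\hat\rho_s)},\qquad t=a(\hat\rho_s-\rho_0),\qquad \alpha=a-tg,\qquad d=r_s-\varepsilon .
$$

Then

$$
u_s=a(\mu+\varepsilon)-tz=(\alpha I-tH)(\mu+\varepsilon),\qquad \det(\alpha I-tH)=1 . \tag{A.6}
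$$

**Lemma 3.** *On the event of Lemma 2, the following hold whenever $|s|\le m$.*

*(a) $\alpha\ge1$, $\ (\alpha-1)^2n+t^2F\le C\|d\|^2$, and $\Delta_s\ge\|d\|^2-C\sqrt\nu\,\|d\|$.*

*(b) $\Delta_s\ge cE_s^2-C\nu$ and $E_s^2\ge cD_s^2/\Gamma$.*

*(c) Let $s\not\supseteq s_0$ and $\Delta_s\ge0$. Suppose that $s'\supseteq s$, $|s'|\le m$, and $s'$ contains the covariate chosen at $s$ by PVS or FRS. Then $\Delta_{s'}\le\Delta_s-\Delta_s^2/(4L_s^2)$. If also $\Delta_{s'}>0$, then $\Delta_{s'}^{-1}\ge\Delta_s^{-1}+(4L_s^2)^{-1}$.*

*Proof.* Let $S=s\cup s_0$.

(a) Concavity gives $\varphi(\hat\rho_s)\le\varphi(\rho_0)\{1-g(\hat\rho_s-\rho_0)\}$, that is, $\alpha\ge1$. By (A.6), $M_Sd=M_S\{(\alpha-1)\varepsilon-tw\}$. Hence (A.4) gives $(\alpha-1)^2n+t^2J_S\le C\|d\|^2$. Consequently,

$$
\varepsilon^\top d=\varepsilon^\top P_Sd+(\alpha-1)\|M_S\varepsilon\|^2-t\,\varepsilon^\top M_Sw\ge-C\sqrt\nu\,\|d\| .
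$$

Now use $\Delta_s=\|d\|^2+2\varepsilon^\top d$.

(b) We have $M_sd=M_s(a\mu-tz)+(a-1)M_s\varepsilon$. By (a) and (A.1),

$$
|a-1|\,\|\varepsilon\|\le(\alpha-1+|tg|)\sqrt{2n}\le C\|d\| .
$$

Thus $aE_s\le C\|d\|$. Lemma 1 and (C1) give $a\ge\varphi(\rho_0)\ge1/K$. The first claim follows because $\Delta_s\ge\|d\|^2/2-C\nu$.

For the second claim, suppose $D_s>0$. The vector $M_s\mu$ lies in the span of $X_S$, so the sine of its angle with $M_sz$ is at least $\|M_Sz\|/\|z\|$. This sine equals $E_s/D_s$, and (A.5) applies.

(c) Since $r_s$ is orthogonal to $X_s$, Lemma 1 gives

$$
L_s\max_j|f_j^\top r_s|\ge r_s^\top\mu\ge\|r_s\|^2-r_s^\top\varepsilon\ge\Delta_s/2 .
$$

Adding covariate $j$ while keeping $\rho=\hat\rho_s$ lowers the objective in (2.1) by at least $(f_j^\top r_s)^2$. This proves the first inequality for PVS, and an FRS step lowers $Q$ at least as much. Dividing by $\Delta_s\Delta_{s'}\le\Delta_s^2$ gives the second. □

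By (C2) and the triangle inequality,

$$
\frac nK\sum_{j\in s_0\setminus s}\beta_{0j}^2\le D_s^2\le L_s^2\le Kp_0D_s^2 . \tag{A.7}
$$

Consider a nested sequence of models of size at most $m$, none of which contains $s_0$. Both $D_s$ and $L_s$ are nonincreasing along it. Divide the sequence into consecutive *phases* as follows. Let $D_{(l)}$ and $L_{(l)}$ be the values at the first model of phase $l$, and let that phase continue as long as $D_s>D_{(l)}/2$.

**Lemma 4.** *Under (C2), the numbers $q_l=L_{(l)}^2/D_{(l)}^2$ satisfy $q_l\ge1$ and $\sum_lq_l\le4Kp_0$.*

*Proof.* The first claim is in (A.7). Let $U_l$ be the set of relevant covariates missing at the start of phase $l$, with $U_l=\emptyset$ after the last phase. Put $n_l=|U_l\setminus U_{l+1}|$, so that $\sum_l n_l\le p_0$. By (A.7) and the Cauchy–Schwarz inequality,

$$
L_{(l)}\le\sum_{i\ge l}\sqrt{Kn_i}\,D_{(i)}\le\sqrt K\,D_{(l)}\sum_{i\ge l}2^{l-i}\sqrt{n_i}.
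$$

A second application of Cauchy–Schwarz gives $q_l\le2K\sum_{i\ge l}2^{l-i}n_i$. Sum over $l$. □

*Proof of Theorem 1.* By Lemma 3(b), (A.7) and (C4), every $s\not\supseteq s_0$ with $|s|\le m$ satisfies

$$
\Delta_s\ge cD_s^2/\Gamma\ge c\,n\beta_{\min}^2/(K\Gamma)\gg\nu . \tag{A.8}
$$

*Covering time.* Divide into phases those models among $s^{(0)},\dots,s^{(m)}$ that do not contain $s_0$. Within phase $l$ we have $0<\Delta_s^{-1}\le C\Gamma/D_{(l)}^2$. By Lemma 3(c), each step within the phase increases $\Delta_s^{-1}$ by at least $1/(4L_{(l)}^2)$. The phase therefore has at most $1+C\Gamma q_l$ models. By Lemma 4, the total is at most $C_1p_0\Gamma$ for some $C_1=C_1(K)\ge1$. As this is at most $m$, we obtain $T\le C_1p_0\Gamma$.

*Stopping.* Let $s=s^{(k)}$ and $s'=s^{(k+1)}$ with $k<T$. We have $Q(s)\le2n+\Delta_s$. By Lemma 3(c), (A.7) and (A.8),

$$
2\ell(s')-2\ell(s)\ge n\,\frac{Q(s)-Q(s')}{Q(s)}\ge\frac{\Delta_s}{4L_s^2}\cdot\frac{n\Delta_s}{2n+\Delta_s}\ge\frac{c\min\{n,\Delta_s\}}{p_0\Gamma}.
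$$

Uniformly in $k$, $\min\{n,\Delta_s\}\gg m\log p\ge p_0\Gamma\log p$. By (A.2), the EBIC decreases at each of these steps, so $s_0\subseteq\hat s$.

*Pruning.* If $s\supseteq s_0$ and $|s|\le m$, then $-C\nu\le\Delta_s\le0$, by Lemma 3(b) and by taking $\rho=\rho_0$ in (2.1). For $j\in\hat s\setminus s_0$, the statistic in (2.2) is thus at most $C\nu$. For $j\in s_0$, (A.8) shows that it is at least $n\log(1+c\beta_{\min}^2/\Gamma)$, which is of order at least $\min\{n,n\beta_{\min}^2/\Gamma\}$. Condition (3.2) separates the two cases. □

*Proof of Theorem 4.* Consider the initial model and the models reached after each round, and divide into phases those that do not contain $s_0$. Call a model *good* if $E_s\ge D_s/4$, and *bad* otherwise.

For a good model in phase $l$, Lemma 3(b), (A.7) and the signal condition give $\Delta_s\ge cD_{(l)}^2$. By Lemma 3(c), $\Delta_s^{-1}$ increases by at least $1/(4L_{(l)}^2)$ from one good model of the phase to the next. The phase thus has at most $1+Cq_l$ good models.

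For a bad model, the sine of the angle between $M_s\mu$ and $M_sz$ is below $1/4$. Therefore

$$
L_s\max_j|f_j^\top M_sz|\ge|\mu^\top M_sz|\ge\tfrac12D_s\|M_sz\| .
$$

In phase $l$, adding $j_2$ then multiplies $\|M_sz\|^2$ by at most $1-1/(16q_l)$.

However, $\|M_sz\|$ cannot fall far within a phase. Let $s$ be the first bad model of phase $l$, and let $\vartheta$ attain $E_s$. Then $|\vartheta|\,\|M_sz\|\le D_s\le D_{(l)}$. Every later model $s'$ of the phase satisfies

$$
|\vartheta|\,\|M_{s'}z\|\ge D_{s'}-\|M_{s'}(\mu-\vartheta z)\|\ge D_{s'}-E_s\ge D_{(l)}/4 .
$$

Hence $\|M_{s'}z\|^2\ge\|M_sz\|^2/16$, and the phase has at most $1+16q_l\log16$ bad models.

By Lemma 4, at most $C_2p_0\le\lfloor m/2\rfloor$ models fail to contain $s_0$. This proves the first claim. Condition (3.2) implies (C4), so the pruning argument of Theorem 1 applies unchanged. □

*Proof of Corollary 1.* For an $n\times k$ standard Gaussian matrix, all singular values lie in $\sqrt n\pm(\sqrt k+x)$ with probability at least $1-2e^{-cx^2}$ [18]. Since $\nu=o(n)$, a union bound shows that (C2) holds with probability tending to one and that all rescaling factors tend to one. Conditions (C3) and (C4) will follow once $\Gamma\le3$.

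Rescaling changes neither $\mu$ nor $\Gamma$. We have $\mu\sim N_n(0,v^2I)$ for some $v>0$. Write $X=\mu h^\top+Z$, where $h$ is deterministic and $Z$ is independent of $\mu$ and has independent, identically distributed centered Gaussian rows. Let $M_\mu$ be the projection onto $\mu^\perp$.

Given $\mu$, the span of $M_\mu Z_S$ is a uniformly distributed subspace of $\mu^\perp$ of dimension at most $2m$. By chi-square tail bounds and a union bound, with probability tending to one each of these subspaces captures at most a fraction $C\nu/n$ of $\|M_\mu\eta\|^2$. Since $M_\mu\eta=M_\mu H\mu$,

$$
\min_{S\in\mathcal S}\|M_S\eta\|^2\ge(1-o(1))\left\{\|H\mu\|^2-\frac{(\mu^\top H\mu)^2}{\|\mu\|^2}\right\}=(1-o_{\mathrm P}(1))\,v^2\|H\|_F^2 .
$$

The last step uses Chebyshev's inequality, $\operatorname{tr}H=0$ and $F\to\infty$. Similarly, $\|\eta\|^2=(1+o_{\mathrm P}(1))v^2\|G\|_F^2$. By (A.1), $\Gamma\le2+o_{\mathrm P}(1)$. Apply Theorem 1 conditionally on $X$. □

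## B. Proofs of Theorems 2 and 3

### B.1. The designs

Assume (C1), $3\le p_0\le m$ and $\nu=o(F)$. Let $b>0$ satisfy $b^2/F\to\infty$.

*The first column.* There is a unit vector $f_1$ such that

$$
\|Hf_1\|\ge\|H\|/1600,\qquad |f_1^\top Hf_1|\le\|Hf_1\|/30 . \tag{B.1}
$$

To see this, normalize $\|H\|=1$ and put $\delta=1/40$. Since $\operatorname{tr}H=0$, there is an orthonormal basis with $e_i^\top He_i=0$ for all $i$: choose a unit zero of the quadratic form and continue in its orthogonal complement (cf. [19]). If some $\|He_i\|\ge\delta^2$, take $f_1=e_i$.

Otherwise, $\sum_i\|H^\top e_i\|^2=\sum_i\|He_i\|^2<n\delta^4$, so some $e_i$ also has $\|H^\top e_i\|<\delta^2$. Let $h$ be a unit vector with $\|Hh\|=1$, and put $x=e_i+\delta h$. Then

$$
\big|\|x\|-1\big|\le\delta,\qquad \|Hx\|\ge\delta(1-\delta),\qquad |x^\top Hx|\le\delta^2(1+2\delta),
$$

and $f_1=x/\|x\|$ satisfies (B.1).

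*The signal.* Put $M=I-f_1f_1^\top$, $v=MHf_1$ and $\theta=200\|H\|$. Then $\|v\|\asymp\theta\asymp1$ and $|f_1^\top Hf_1|\le\|v\|/20$. Let $R$ be the inverse of $\theta I-MHM$ on $f_1^\perp$, so that $\|\theta R-I\|\le1/199$ there. For $\omega\in f_1^\perp$ with $\|\omega\|^2\le F$, define

$$
\xi=R(bv-\omega),\qquad \mu=bf_1+\xi .
$$

We have $MH\mu=bv+MH\xi=\theta\xi+\omega$ and $0.99\,b\|v\|\le\theta\|\xi\|\le1.01\,b\|v\|$. With $\kappa=f_1^\top H\mu$, it follows that

$$
H\mu=\kappa f_1+\theta\xi+\omega,\qquad cb\le\|\xi\|\le\frac b{100},\qquad |\kappa|\le\frac{b\|v\|}{20}+\|H\|\|\xi\|\le\frac{\theta\|\xi\|}{10}. \tag{B.2}
$$

We use two choices of $\omega$, both orthogonal to $\xi$. The first is $\omega=0$. The second has $\|\omega\|^2=F$, and it exists by the intermediate value theorem on that sphere in $f_1^\perp$. Indeed, at $\omega=\pm\sqrt F\,Rv/\|Rv\|$, the continuous function $\omega^\top R(bv-\omega)$ equals $\pm b\sqrt F\,\|Rv\|+O(F)$, and these values have opposite signs.

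*The other columns.* Choose orthonormal vectors $f_2,\dots,f_{p_0}$, orthogonal to $f_1$ and $\omega$, such that

$$
\xi=b'\sum_{j=2}^{p_0}f_j,\qquad b'=\|\xi\|/\sqrt{p_0-1}.
$$

We call covariates $2,\dots,p_0$ *masked*. Thus $s_0=\{1,\dots,p_0\}$, $\sqrt n\,\beta_{01}=b$, and $\sqrt n\,\beta_{0j}=b'$ for masked $j$. The remaining unit vectors $f_j$ are specified in the proofs below and are always orthogonal to $f_1,\dots,f_{p_0}$.

Condition (C3) holds, so Lemmas 2 and 3 apply. With probability tending to one we also have

$$
\|H\varepsilon\|^2\le CF,\qquad |\varepsilon^\top(\omega+H\varepsilon)|\le F,\qquad \max_{j\le p}\big(|f_j^\top\varepsilon|+|f_j^\top H\varepsilon|\big)\le C\sqrt{\log p}. \tag{B.3}
$$

The middle bound holds because the variable has mean zero and variance $O(F)$. Let $\zeta$ denote the last maximum restricted to masked $j$. By (A.6) and (B.2),

$$
u_s=(\alpha b-t\kappa)f_1+(\alpha-t\theta)\xi-t\omega+\alpha\varepsilon-tH\varepsilon . \tag{B.4}
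$$

### B.2. The path on these designs

**Lemma 5.** *With probability tending to one, PVS and FRS both choose covariate 1 first. Moreover, whenever $1\in s$, $|s|<m$ and $s$ contains no masked covariate, we have $\alpha\le C$, $c\le t\le C$, and, for every masked $j$,*

$$
|f_j^\top r_s|\le\chi,\qquad Q(s)-Q(s\cup\{j\})\le\chi^2,\qquad\text{where }\ \chi=C\Big(\frac{F}{b\sqrt{p_0}}+\zeta\Big).
$$

*Proof.* Call $s$ *incomplete* if $|s|\le m$ and $s$ omits at least half of the masked covariates. For such $s$, the vector $\xi_s=M_s\xi$ is the sum of the omitted terms $b'f_j$, and $\|\xi_s\|\ge\|\xi\|/\sqrt2$. By (A.3) and Lemma 3(a),

$$
\|P_{s_0}\{(\alpha-1)\varepsilon-tH\varepsilon\}\|\le C\sqrt{\nu/F}\,\|d\|=o(\|d\|) \tag{B.5}
$$

uniformly in $s$. Since $\xi_s^\top d=\xi_s^\top(u_s-\varepsilon)$, (B.4) and (B.5) give

$$
|\alpha-t\theta|\,\|\xi\|\le1.5\,\|d\|\qquad\text{for every incomplete } s. \tag{B.6}
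$$

*Step 1: models containing covariate 1 fit well.* For $0\le\tau<1/\|H\|$,

$$
I-\tau H=(1+\tau g)A(\rho_\tau)A(\rho_0)^{-1},\qquad \rho_\tau=\rho_0+\frac{\tau}{1+\tau g}.
$$

Here $1+\tau g>0$. The continuous function $\rho_\tau$ never equals one, because $I-\tau H$ is invertible and $A(1)$ is not. Thus $\rho_\tau\in[\rho_0,1)\subseteq\Lambda$, and (2.1) gives

$$
Q(s)\le\Phi_s(\tau):=\det(I-\tau H)^{-2/n}\,\|M_s(I-\tau H)(\mu+\varepsilon)\|^2 . \tag{B.7}
$$

Take $\tau=1/\theta$. Since $\operatorname{tr}H=0$, the series for the logarithm gives $|\log\det(I-H/\theta)|\le CF$. If $1\in s$, then (B.2) gives

$$
M_s(I-H/\theta)(\mu+\varepsilon)=M_s\{\varepsilon-(\omega+H\varepsilon)/\theta\}.
$$

By (B.3), $Q(s)\le(1+CF/n)(\|\varepsilon\|^2+CF)$. Together with Lemma 3(a), this yields

$$
\Delta_s\le CF,\qquad \|d\|^2\le CF,\qquad \alpha+|t|\le C\qquad(1\in s,\ |s|\le m). \tag{B.8}
$$

*Step 2: the first choice.* Let $s=\emptyset$, or $s=\{j\}$ with $j\ne1$. These models are incomplete because $p_0\ge3$. We have

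$$
\Delta_s\le\|\mu\|^2+2\mu^\top\varepsilon\le(1.0001+o(1))b^2,
$$

so $\|d\|\le1.01b$ by Lemma 3(a). By (B.2) and (B.6), $|t\kappa|\le(\alpha\|\xi\|+1.5\|d\|)/10$. Using (B.4), (B.5) and $\alpha\ge1$, we obtain

$$
f_1^\top d\ge0.999\,b-0.16\,\|d\|\ge0.8\,b,\qquad\text{and hence}\qquad \|Md\|\le0.62\,b .
$$

For $s=\emptyset$, this and (B.3) give $|f_1^\top r_s|\ge(0.8-o(1))b$ and $|f_j^\top r_s|\le(0.62+o(1))b$ for all $j\ne1$. So PVS chooses covariate 1. For $s=\{j\}$, Lemma 3(a) gives $\Delta_s\ge cb^2$, whereas $\Delta_{\{1\}}\le CF=o(b^2)$. So FRS also chooses covariate 1.

*Step 3: the masked scores.* Let $s$ be incomplete with $1\in s$. By (B.6) and (B.8), $|\alpha-t\theta|\le C\sqrt F/b\to0$. Thus $\hat\tau=t/\alpha$ satisfies $\hat\tau\theta\to1$ uniformly, and $t\ge c$. By (A.6), $\Phi_s(\hat\tau)=Q(s)$, so $\hat\tau$ is an interior minimizer of $\Phi_s$. The equation $\Phi_s'(\hat\tau)=0$ reads

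$$
r_s^\top H(\mu+\varepsilon)=\frac{Q(s)}{\alpha n}\operatorname{tr}\{H(I-\hat\tau H)^{-1}\}
=\frac{\hat\tau\,Q(s)}{\alpha n}\operatorname{tr}\{H^2(I-\hat\tau H)^{-1}\}=O(F).
$$

Since $r_s^\top f_1=0$, the left side equals $\theta\,r_s^\top\xi+(\varepsilon+d)^\top(\omega+H\varepsilon)$. The second term is $O(F)$ by (B.3) and (B.8). Therefore

$$
b'\sum_{j\ \text{masked},\ j\notin s}f_j^\top u_s=r_s^\top\xi=O(F).
$$

The sum has at least $(p_0-1)/2$ terms, so their average is $O\{F/(b\sqrt{p_0})\}$. By (B.4), $f_j^\top u_s=(\alpha-t\theta)b'+O(\zeta)$ for every masked $j$, whether or not $j\in s$. Each of these numbers is thus within $C\zeta$ of that average, and

$$
|f_j^\top u_s|\le\chi\qquad\text{for every masked } j. \tag{B.9}
$$

Finally, let $s$ and $j$ be as in the statement. Both $s$ and $s'=s\cup\{j\}$ are incomplete, and $f_j$ is orthogonal to $X_s$. Hence $f_j^\top r_s=f_j^\top u_s$ and

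$$
Q(s)\le\|M_su_{s'}\|^2=Q(s')+(f_j^\top u_{s'})^2 .
$$

Apply (B.9) to $s$ and to $s'$. □

*Proof of Theorem 2.* Take $b^2=\Gamma^*F$ and $\|\omega\|^2=F$. Let $N=\min\{\lfloor c_1p_0\Gamma^*\rfloor,m-1\}$, where $c_1=c_1(K)$ is small. Complete $f_1,\dots,f_{p_0}$ to an orthonormal basis such that

$$
\omega=\sqrt{F/N}\sum_{k=p_0+1}^{p_0+N}f_k .
$$

Call these $N$ irrelevant covariates *decoys*.

Since $\eta=H\mu+g\mu$, (B.2) gives $\|M_S\eta\|^2\le F$ for $S\supseteq s_0$. It also gives $Cb\ge\|\eta\|\ge(\theta-|g|)\|\xi\|\ge cb$. Hence $F\le J\le2F$ and $\Gamma\asymp\Gamma^*$. The other stated orders follow from $\|\mu\|\asymp b$ and $b'\asymp b/\sqrt{p_0}$.

Suppose that $1\in s$, $|s|\le N$, and $s$ contains no masked covariate. Then some decoy $k$ is not in $s$. By (B.3), (B.4), Lemma 5 and $N\log p=o(F)$,

$$
|f_k^\top r_s|\ge t\sqrt{F/N}-C\sqrt{\log p}\ge c\sqrt{F/N}.
$$

We have $\zeta=o(\sqrt{F/N})$ and $F/(b\sqrt{p_0})\le\sqrt{c_1F/N}$. For small $c_1$, it follows that $|f_k^\top r_s|>\chi$, and hence $Q(s)-Q(s\cup\{k\})>\chi^2$. By Lemma 5, neither procedure chooses a masked covariate at $s$. By induction, $s^{(N+1)}$ contains no masked covariate. Therefore $T>N+1\ge\min\{c_1p_0\Gamma^*,m\}$. □

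*Proof of Theorem 3.* (i) By (3.1), $\Gamma=O(1+B/F)$ for every design. Take $m$ to be a sufficiently large constant multiple of $1+B/F$, rounded up, so that $m\ge C_1p_0\Gamma$. By (3.3),

$$
m\log p=O\Big(\log p+\frac{B\log p}{F}\Big)=o(F),\qquad \Gamma m\log p=O\Big(\log p+\frac{B^2\log p}{F^2}\Big)=o(B).
$$

Thus (C3) and (C4) hold, and Theorem 1 applies.

(ii) Take $\omega=0$ and $b=\sqrt B$. Then $b^2/F\gg F/\log p\to\infty$. Since $\xi=bRv$, neither the relevant columns nor $\beta^*=\sqrt{n/B}\,\beta_0$ depend on $B$, and the nonzero entries of $\beta^*$ are of order one.

Draw the other $f_j$ independently and uniformly from the unit sphere of $\{f_1,\dots,f_{p_0}\}^\perp$. By the singular value bound quoted in the proof of Corollary 1, some realization satisfies $\lambda_{\min}(X_S^\top X_S)\ge n/2$ for all $|S|\le cn/\log p$. Fix such a realization. It satisfies (C2) for every $m=o(F/\log p)$.

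By Lemma 5, the path begins with covariate 1. Suppose that a masked covariate $j$ is proposed at a model $s$ with $1\in s$, $|s|<m$ and no masked covariate. By (A.3) and Lemma 3(b), $Q(s\cup\{j\})\ge n/4$. Since $p_0$ is fixed, $\zeta=O_{\mathrm P}(1)$. Uniformly in $s$ and $j$,

$$
2\ell(s\cup\{j\})-2\ell(s)\le\frac{n\chi^2}{Q(s\cup\{j\})}\le4\chi^2=O_{\mathrm P}\Big(\frac{F^2}{B}+1\Big)=o_{\mathrm P}(\log p).
$$

By (A.2), the EBIC increases and the procedure stops without adding $j$. Hence $\hat s\cap s_0\subseteq\{1\}$ with probability tending to one. □
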